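# Learning Prophet Thresholds from the Reward Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prophet inequality problem with bandit feedback. In each of $T$ rounds, a learner fixes one threshold for each of $n$ independent values with *unknown* distributions. It collects the first value that exceeds its threshold and sees *nothing but this reward*. The known regret bounds, due to Gatmiry, Kesselheim, Singla and Wang, are $O(n^3\sqrt T\log T)$ and $\Omega(\sqrt T)$. We show that the minimax regret is $\tilde\Theta(\min\{n\sqrt T,\,T^{2/3}\})$.

We first prove the lower bound. We then show that $\varepsilon$-optimal thresholds can be learned from $\tilde\Theta(1/\varepsilon^2)$ queries, with only polylogarithmic dependence on $n$, even if a query reveals only whether some value was accepted. Finally, we give a polynomial-time algorithm whose regret matches the lower bound up to logarithmic factors.

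## 1 Introduction

Many selection processes run on a list of thresholds fixed in advance, and whoever fixes them learns only the final outcome:

- A firm gives an agency a bar for each interview slot. The agency hires the first candidate above the bar, and the firm sees the quality of the hire.
- A publisher passes an ad slot down a list of networks, each with its own floor price. The first offer above its floor wins, and the publisher sees the payment.
- A planner offers an item to a sequence of agents at posted prices, aiming for high welfare. It may learn only whether the item was taken.

When the values are independent, this is the stopping problem behind prophet inequalities. With known distributions, backward induction finds the best thresholds. With unknown distributions, there are two obstacles. The reward hides all rejected values, and it does not say which position produced it. A single number per round must therefore guide $n$ thresholds, each of which depends on all later distributions.

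Gatmiry, Kesselheim, Singla and Wang [3] showed that regret $O(n^3\sqrt T\log T)$ is nevertheless possible. Their lower bound is $\Omega(\sqrt T)$, which leaves open whether the number of positions matters at all.

### 1.1 Our Model and Contribution

**An informal version of our model.** There are $n$ boxes in a fixed order, holding independent values in $[0,1]$ that are redrawn in every round. The learner submits $n$ thresholds. It receives and observes the first value above its threshold, or $0$ if there is none. We study the regret against the best thresholds, and the number of queries needed to find nearly optimal ones.

**Our contributions.** Our first result is a regret lower bound of $\Omega(\min\{n\sqrt T,T^{2/3}\})$. The hard instance has many boxes at which accepting and rejecting are almost equally good. The right decision at each is set by moving a little probability between its two neighbors. The reward barely detects this move unless the learner gives up valuable boxes.

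Our second result is that $\tilde O(1/\varepsilon^2)$ queries suffice to find $\varepsilon$-optimal thresholds, using one bit per query. Up to logarithmic factors, such a bit is as useful as a full sample of all $n$ values.

Finally, we give a polynomial-time algorithm with regret $\tilde O(n\sqrt T)$. It randomizes all thresholds at once and reads $n$ continuation values from the same rewards. Together, the three results determine the minimax regret up to logarithmic factors.

**Table 1.** Bounds under reward-only feedback, for $n\ge3$. A tilde hides polylogarithmic factors in all parameters, including $n$.

| | Previous | This paper |
|---|---|---|
| Regret, lower bound | $\Omega(\sqrt T)$ [3] | $\Omega(\min\{n\sqrt T,T^{2/3}\})$, Theorem 3.1 |
| Regret, upper bound | $\tilde O(n^3\sqrt T)$ [3] | $\tilde O(\min\{n\sqrt T,T^{2/3}\})$, Theorem 5.1 |
| Query complexity | $O(n/\varepsilon^2)$, from [5] | $\tilde\Theta(1/\varepsilon^2)$, Section 4 |

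### 1.2 Related Works

The closest work is [3], which introduced the problem. We use two of its ideas. A short initial phase gives accuracy about $T^{-1/4}$, so a product of two initial errors is negligible. Also, changing the threshold of a box reveals the continuation value after it.

Other work assumes richer feedback. When the learner sees every inspected value, Agarwal, Ghuge and Nagarajan [1] obtain $\sqrt T$-type regret for a broad class of problems, and Liu et al. [10] obtain $\tilde O(\sqrt{nT})$. Wang [14] recently took up the question of $\sqrt T$ regret independent of the number of boxes. Theorem 3.1 rules this out when the reward is the only feedback.

With full samples, Guo et al. [4] learn near-optimal thresholds from $\tilde O(n/\varepsilon^2)$ samples per box, and Jin et al. [5] improve this to $O(1/\varepsilon^2)$. Lemma B.1(a) is a version of the latter bound. Drawing those samples takes $O(n/\varepsilon^2)$ queries in our model. Revenue maximization from pricing feedback [7, 12, 13] has a different objective, since its payoff is the threshold.

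Our lower bound combines Assouad's method (see [8, Chapter 24]) with local perturbations of a utility plateau. For a single threshold, this technique appears in Kleinberg and Leighton [7] and, with mass moved between adjacent intervals, in Zhang et al. [15]. Our algorithms use pooled tests as in group testing [2], the performance difference identity [6], and phased elimination with approximate linear features [9].

## 2 Model

Write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$. Throughout, $n,T\ge2$ are known.

Box $i$ holds a value $X_i\in[0,1]$ with an arbitrary unknown CDF $F_i$. The values are independent. A *query* is a vector $\tau\in\mathbb R^n$. Fresh values are drawn, and the learner observes
$$R=\begin{cases}X_i&\text{if $i$ is the first box with }X_i>\tau_i,\\0&\text{if there is no such box.}\end{cases}$$
Let $U(\tau)=\mathbb E[R]$ and $\mathrm{OPT}=\max_\tau U(\tau)$.

Negative thresholds are only a convenience. Replacing the first negative threshold by $0$ and all later ones by $1$ leaves $R$ unchanged.

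**Definition 2.1 (regret).** The regret of a learner that adaptively makes queries $\tau^1,\dots,\tau^T$ is $\mathrm{Reg}_T=\mathbb E\sum_{s=1}^T(\mathrm{OPT}-U(\tau^s))$.

**Definition 2.2 (query complexity).** $\mathrm{QC}_n(\varepsilon,\delta)$ is the least number of queries with which some learner, on every instance, outputs $\tau$ with $U(\tau)\ge\mathrm{OPT}-\varepsilon$ with probability at least $1-\delta$.

Let $g_i(v)=\mathbb E(X_i-v)^+$. This function is nonincreasing and 1-Lipschitz, so $v+g_i(v)$ is nondecreasing and 1-Lipschitz. For the analysis, suppose that rejecting every box pays a *fallback* $w\ge0$. The optimal continuation values are
$$V_n(w)=w,\qquad V_{i-1}(w)=V_i(w)+g_i(V_i(w)).$$
We omit $w$ when it is $0$.

Using threshold $t$ at box $i$, with continuation value $v$, yields
$$Q_i(t,v)=\mathbb E[X_i\mathbf 1_{X_i>t}]+F_i(t)v.$$
Note that $Q_i(v,v)=v+g_i(v)$. The loss from using $t$ in place of $v$ is
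$$r_i(t,v):=Q_i(v,v)-Q_i(t,v)=\int_v^t\big(F_i(t)-F_i(z)\big)\,dz\ \ge0.\tag{1}$$

A *policy* $\pi$ draws its $n$ thresholds independently. Let $\beta_i=\mathbb EF_i(\tau_i)$ be its probability of passing box $i$, and $q_i=\prod_{j<i}\beta_j$ its probability of reaching box $i$. Let $V_i^\pi(w)$ be its expected payoff when started at box $i+1$.

**Lemma 2.1.** Every policy satisfies
$$V_{i-1}(w)-V^\pi_{i-1}(w)=\mathbb E\,r_i(\tau_i,V_i(w))+\beta_i\big(V_i(w)-V_i^\pi(w)\big).\tag{2}$$
Consequently, $\mathrm{OPT}=V_0$ and $\mathrm{OPT}-U(\tau)=\sum_iq_i\,r_i(\tau_i,V_i)$. Moreover, if $V_i(w)-\varepsilon\le\tau_i\le V_i(w)$ for all $i$, then
$$U(\tau)+wq_{n+1}\ge V_0(w)-\varepsilon.$$

*Proof.* We have $V^\pi_{i-1}(w)=\mathbb EQ_i(\tau_i,V_i^\pi(w))$, and $Q_i(t,\cdot)$ is affine with slope $F_i(t)$. This gives (2), which unrolls to
$$V_0(w)-U(\tau)-wq_{n+1}=\sum_iq_i\,r_i(\tau_i,V_i(w)).$$
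Under the last hypothesis, (1) gives $r_i\le\varepsilon(1-\beta_i)$, and $\sum_iq_i(1-\beta_i)\le1$. ∎

## 3 Impossibility result: the regret grows with the number of boxes

**Theorem 3.1.** Let $n\ge3$ and $K=\min\{\lfloor n/3\rfloor,\lfloor T^{1/6}\rfloor\}$. Every learner has $\mathrm{Reg}_T\ge K\sqrt T/16000$ on some instance.

**High-level ideas.** We use $K$ groups of three boxes. The outer boxes of a group occasionally pay $1$. The middle box occasionally pays its own continuation value, so accepting it and rejecting it are equally good. We break each tie by moving probability about $\Delta$ from one outer box to the other.

A learner that accepts both outer boxes cannot tell which one paid. It could still detect the move through the frequency of the middle value, so we rescale that value's probability to cancel the effect. The remaining signal has size $O(\Delta/K)$. Rejecting an outer box gives a stronger signal, but we can charge that information to the regret.

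*Proof.* Put
$$h=\frac1{2K},\qquad p=\frac1{20K},\qquad\Delta=\frac K{10\sqrt T}.$$
Then $\Delta\le T^{-1/3}/10\le1/(4K)$. Let $c_k=e^{-(2K-2k+1)h}$ and $z_k=1-c_k$. For $\sigma\in\{\pm1\}^K$, group $k$ consists of three consecutive boxes:

- $A_k$ equals $0$ with probability $e^{-h-\sigma_k\Delta}$, and $1$ otherwise.
- $B_k$ equals $z_k$ with probability $pe^{\sigma_k\Delta}$, and $0$ otherwise.
- $C_k$ equals $0$ with probability $e^{-h+\sigma_k\Delta}$, and $1$ otherwise.

Any remaining boxes equal $0$. We may assume that all thresholds are nonnegative. Call a box *open* if its nonzero value would be accepted, and *closed* otherwise.

Every box is reached with probability at least $e^{-1}(1-Kpe^\Delta)\ge1/3$. Every outer box equals $1$ with probability at least $1-e^{-1/(4K)}\ge1/(5K)$.

For a query $\tau$, let $f$ be the number of closed outer boxes. Call $B_k$ *wrong* if it is closed and $\sigma_k=1$, or open and $\sigma_k=-1$.

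**Claim 3.1.** $\displaystyle \mathrm{OPT}-U(\tau)\ge\frac f{45K}+\frac{\Delta}{400K}\,\#\{k:B_k\text{ is wrong}\}$.

*Proof.* Let $W_i$ be the probability that some outer box after box $i$ equals $1$. Then $1-W_i\ge e^{-1}$. If box $i$ is $B_k$, then $z_k-W_i=c_k(e^{\sigma_k\Delta}-1)$.

Follow $V_i-W_i$ backward from $V_n-W_n=0$. An outer box multiplies it by a number in $[0,1]$. Box $B_k$ increases it by
$$pe^{\sigma_k\Delta}(z_k-V_i)^+\le pe^\Delta(e^\Delta-1)\le2p\Delta.$$
Hence $0\le V_i-W_i\le\Delta/10$. It follows that $1-V_i\ge1/3$ everywhere, and that $\sigma_k(z_k-V_i)\ge\Delta/5$ at $B_k$.

In the sum of Lemma 2.1, a closed outer box therefore contributes at least $\frac13\cdot\frac1{5K}\cdot\frac13$. A wrong middle box contributes at least $\frac13\cdot pe^{-1/4}\cdot\frac\Delta5\ge\frac\Delta{400K}$. ∎

Let $\sigma^k$ be $\sigma$ with coordinate $k$ flipped. Let $P_\sigma^\tau$ be the law of the reward under query $\tau$.

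**Claim 3.2.** $\displaystyle\sum_{k=1}^K\mathrm{KL}(P_\sigma^\tau\,\|\,P_{\sigma^k}^\tau)\le\frac{34\Delta^2}K+630f\Delta^2$.

*Proof.* Fix $k$ and call the two laws $P$ and $P'$. The probability of passing group $k$ is the product, over its open boxes, of the respective factors
$$e^{-h-\sigma_k\Delta},\qquad1-pe^{\sigma_k\Delta},\qquad e^{-h+\sigma_k\Delta}.$$
Flipping $\sigma_k$ changes the logarithm of the middle factor by at most $3p\Delta\le\Delta/K$. The changes in the outer factors cancel if both outer boxes are open. So the logarithm of the passing probability changes by at most $\Delta/K$ in that case, and by at most $3\Delta$ otherwise.

Consider the outcomes other than $1$.

- For $j<k$, the probability of $z_j$ does not change.
- The probabilities of $0$ and of $z_j$ for $j>k$ are proportional to the passing probability.
- The probability of $z_k$ does not change if $A_k$ is open, since $e^{-h-\sigma_k\Delta}\cdot pe^{\sigma_k\Delta}=pe^{-h}$. Otherwise it changes by a factor $e^{\pm2\Delta}$.

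Set $\delta_k=2\Delta/K$ if both outer boxes are open, and $\delta_k=6\Delta$ otherwise. Then $|P(z)-P'(z)|\le\delta_kP'(z)$ for all $z\ne1$. Summing gives $|P(1)-P'(1)|\le\delta_k$.

If both outer boxes are closed, every reward $1$ comes from another group. The relative bound then also holds at $z=1$, so $\chi^2(P\|P')\le\delta_k^2$.

Otherwise let $\ell=2K-f\ge1$ be the total number of open outer boxes. Then $P'(1)\ge\ell/(15K)$, so
$$\chi^2(P\|P')\le\delta_k^2\left(1+\frac{15K}\ell\right)\le\frac{17K\delta_k^2}\ell.$$

We now sum over $k$, using $\mathrm{KL}\le\chi^2$.

- At most $\ell/2$ groups have two open outer boxes. They contribute at most $34\Delta^2/K$.
- At most $\min\{\ell,f\}\le\ell f/K$ groups have exactly one. They contribute at most $612f\Delta^2$.
- At most $f/2$ groups have none. They contribute at most $18f\Delta^2$. ∎

Suppose that the regret is less than $T\Delta/1600$ for every $\sigma$. Let $\mathbb P_\sigma$ be the law of the whole interaction. The chain rule and the two claims give, for every $\sigma$,
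$$\frac1K\sum_k\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^k})\le\frac{34T\Delta^2}{K^2}+630\cdot45\,\Delta^2\cdot\frac{T\Delta}{1600}\le0.34+0.018<\frac12.$$
By the inequalities of Pinsker and Jensen, the average over $k$ of $d_{\rm TV}(\mathbb P_\sigma,\mathbb P_{\sigma^k})$ is at most $1/2$.

In any round, the decision at $B_k$ is wrong under exactly one of $\sigma$ and $\sigma^k$. The two error probabilities thus sum to at least $1-d_{\rm TV}(\mathbb P_\sigma,\mathbb P_{\sigma^k})$. For uniform $\sigma$, each round therefore has at least $K/4$ wrong boxes in expectation. By Claim 3.1 the average regret is at least $T\Delta/1600$, a contradiction. Since $T\Delta/1600=K\sqrt T/16000$, the theorem follows. ∎

## 4 Tight Query Complexity with One-Bit Feedback

The bound of Theorem 3.1 stops growing at $n\approx T^{1/6}$. This section explains why: exploration can be shared among all the boxes.

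**Theorem 4.1.** For $\varepsilon,\delta\in(0,1/2]$,
$$\mathrm{QC}_n(\varepsilon,\delta)=O\left(\frac1{\varepsilon^2}\log^9\frac n{\varepsilon\delta}\right).$$
The algorithm runs in polynomial time and uses only the bit $\mathbf 1_{R>0}$ of each query.

**High-level ideas.** The continuation values solve $V_i=\sum_{j>i}g_j(V_j)$. Pooled queries evaluate all these sums at once at any trial vector. A fixed-point iteration with a shrinking upward bias then converges quickly on any stretch of boxes where stopping is unlikely. There may be many such stretches, so we tune a fallback $w$ until only logarithmically many are needed.

### 4.1 Estimating all suffix sums

For integers $i\le b$, write $(i,b]=\{i+1,\dots,b\}$.

**Lemma 4.1.** Let $b\le n$, let $u_1,\dots,u_b\ge0$, and put $S_i=\sum_{j\in(i,b]}g_j(u_j)$. For $\alpha,\delta\in(0,1/2)$, using $O(\alpha^{-2}\log^3n\,\log(n/\delta))$ one-bit queries, one can compute numbers $\hat S_i\ge0$ such that, with probability at least $1-\delta$,
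$$|\hat S_i-\min\{2,S_i\}|\le\alpha\quad\text{for all }0\le i\le b.$$

*Proof.* To *test* a set $I\subseteq[b]$, give each $j\in I$ an independent uniform threshold in $[u_j,u_j+10]$. Give all other boxes threshold $1$. Box $j\in I$ exceeds its threshold with probability $p_j=g_j(u_j)/10$. Thus
$$\Pr[R=0]=N(I):=\prod_{j\in I}(1-p_j).$$

*Locating the range.* Run a binary search over $a$, estimating $N((a,b])$ to accuracy $0.05$ and comparing it with $0.75$. With $O(\log n\log(n/\delta))$ tests we find $a$ such that $N((a,b])\ge0.7$, and either $a=0$ or $N((a-1,b])\le0.8$. For $i<a$ we have $S_i\ge10(1-0.8)=2$, and we output $2$.

*Pooling.* Let $H=\lfloor\log_2n\rfloor+1$ and $\xi=\alpha/(10H+10)$. At each level $s=0,\dots,H-1$, cut $(a,b]$ from its right end into blocks of length $2^s$. The leftmost block may be shorter. At each level, repeatedly test a uniformly random union $I$ of blocks.

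By independence, every block $B$ of that level satisfies
$$\frac{\Pr[R=0,\ B\subseteq I]}{\Pr[R=0,\ B\not\subseteq I]}=N(B).$$
Both probabilities are at least $0.35$. By Hoeffding's inequality, $O(\xi^{-2}\log(n/\delta))$ tests per level estimate $-\ln N(B)$ within $\xi$ for all blocks simultaneously.

For $i\ge a$, the set $(i,b]$ is a disjoint union of at most $H$ blocks. Writing $\lambda_j=-\ln(1-p_j)$, we obtain every sum $\sum_{j\in(i,b]}\lambda_j$ within $H\xi$.

*Removing the logarithm.* We have $p_j=\lambda_j-\varphi(\lambda_j)$, where $\varphi(\lambda)=\lambda-1+e^{-\lambda}$ and $0\le\varphi'(\lambda)\le\lambda$. The level-zero estimates $\hat\lambda_j$ give $\underline\lambda_j=(\hat\lambda_j-\xi)^+\in[\lambda_j-2\xi,\lambda_j]$. Hence
$$\sum_{j\in(a,b]}|\varphi(\lambda_j)-\varphi(\underline\lambda_j)|\le2\xi\sum_{j\in(a,b]}\lambda_j\le2\xi\ln\frac1{0.7}\le\xi.$$
Subtract the terms $\varphi(\underline\lambda_j)$ from the estimated sums, multiply by $10$, and clip to $[0,2]$. The error is at most $10(H+1)\xi=\alpha$. ∎

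### 4.2 From suffix sums to thresholds

The next lemma lets us certify a trial vector without accumulating an error at each box.

**Lemma 4.2.** Suppose $Y_b=u_b$ and $Y_{i-1}=Y_i+g_i(Y_i)$. If
$$\Big|u_i-u_b-\sum_{j\in(i,b]}g_j(u_j)\Big|\le\rho\quad\text{for all }a\le i\le b,$$
then $|u_i-Y_i|\le2\rho$ for all these $i$.

*Proof.* Put $y_i=u_b+\sum_{j\in(i,b]}g_j(u_j)$. For some $c\in[0,1]$ we have $g_i(u_i)-g_i(Y_i)=-c(u_i-Y_i)$. Therefore
$$y_{i-1}-Y_{i-1}=(1-c)(y_i-Y_i)+c(y_i-u_i).$$
Backward induction gives $|y_i-Y_i|\le\rho$. The triangle inequality finishes the proof. ∎

In the rest of this subsection, we condition on the success of all calls to Lemma 4.1.

**Lemma 4.3.** Given $b\in[n]$ and $y\ge0$, let $Y_b=y$ and $Y_{i-1}=Y_i+g_i(Y_i)$. With $O(\log(1/\alpha))$ calls to Lemma 4.1, one can find $0\le a<b$ and numbers $\bar V_a,\dots,\bar V_{b-1}$ such that:

1. $0\le\bar V_i-Y_i\le24\alpha$ for $a\le i<b$;
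2. either $a=0$ or $\sum_{j=a}^{b-1}\Pr[X_j>Y_j]>1/4$.

*Proof.* Keep $u_b=y$ fixed. Start with $D=1$ and $u_i=y+1$ for $i<b$. In each iteration, call Lemma 4.1 at $u$ and then set
$$u_i\leftarrow y+\hat S_i+\alpha+D/4\quad(i<b),\qquad D\leftarrow D/4+2\alpha.$$
Stop when $D\le3\alpha$. This takes $O(\log(1/\alpha))$ iterations.

Let $a^*\le b-1$ be the least nonnegative integer with $\sum_{j=a^*+1}^{b-1}\Pr[X_j>Y_j]\le1/4$. We claim that $0\le u_i-Y_i\le D$ throughout, for $a^*\le i\le b$. This holds initially because $0\le Y_i-y\le1$.

Whenever the claim holds, each $a^*<j<b$ satisfies
$$0\le g_j(Y_j)-g_j(u_j)\le D\Pr[X_j>Y_j].$$
Box $b$ contributes no error. Therefore
$$Y_i-y-D/4\le S_i\le Y_i-y\le1\qquad(a^*\le i\le b).\tag{3}$$
The update then puts $u_i-Y_i$ in $[0,D/4+2\alpha]$, which proves the claim.

Make one more call at the final $u$. Let $a$ be the least index such that
$$\hat S_i\le3/2\quad\text{and}\quad|u_i-y-\hat S_i|\le5\alpha\qquad\text{for all }a\le i<b.$$
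By (3) and $D\le3\alpha$, we have $a\le a^*$. Item 2 follows from the minimality of $a^*$.

On the accepted range the cap at $2$ is inactive, so $|u_i-y-S_i|\le6\alpha$. Lemma 4.2 gives $|u_i-Y_i|\le12\alpha$. Output $\bar V_i=u_i+12\alpha$. ∎

*Proof of Theorem 4.1.* Put $\gamma=1/\lceil3/\varepsilon\rceil$, $M=\lceil4\ln(1/\gamma)\rceil$ and $\alpha=\gamma/(24M)$.

To *try* a fallback $w$, set $\bar V_n=w$ and apply Lemma 4.3 from $(b,y)=(n,w)$. Then apply it from $(a,\bar V_a)$, and so on, at most $M$ times in all. The trial *succeeds* if it reaches $a=0$.

Since $v+g_i(v)$ is nondecreasing and 1-Lipschitz, the errors of successive applications add. Thus every computed value satisfies
$$0\le\bar V_i-V_i(w)\le24M\alpha=\gamma,$$
and $Y_i\ge V_i(w)$ in every application. If the trial fails, item 2 holds on $M$ disjoint ranges of boxes. Hence
$$\prod_iF_i(V_i(w))\le e^{-M/4}\le\gamma.\tag{4}$$
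In particular $w=1$ succeeds, because then the product equals $1$.

First try $w=0$. If it succeeds, put $w'=0$. Otherwise, binary search on the multiples of $\gamma$ in $[0,1]$ finds a successful $w$ and a failed $w'=w-\gamma$. Output $\tau_i=\bar V_i-2\gamma$, using the values computed for $w$.

Since $0\le V_i(w)-V_i(w')\le\gamma$, we have
$$V_i(w')-2\gamma\le\tau_i\le V_i(w').$$
Either $w'=0$, or (4) shows that $\tau$ rejects every box with probability at most $\gamma$. In both cases Lemma 2.1 gives
$$U(\tau)\ge V_0(w')-3\gamma\ge\mathrm{OPT}-\varepsilon.$$

There are $O(\log^3(1/\varepsilon))$ calls to Lemma 4.1, with $\alpha^{-2}=O(\varepsilon^{-2}\log^2(1/\varepsilon))$. Dividing $\delta$ among them gives the stated bound. ∎

### 4.3 Lower Bound

The matching bound is standard and holds even with full samples (see [3, 5]). Let $X_1=1/2$, let $X_2$ be Bernoulli with mean $1/2\pm2\varepsilon$, and let the other values be $0$. Whether an $\varepsilon$-optimal vector accepts the first box identifies the sign. A query reveals at most one draw of $X_2$. Hence $\mathrm{QC}_n(\varepsilon,1/3)=\Omega(1/\varepsilon^2)$ for $\varepsilon\le1/8$.

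## 5 Online learning

We now match Theorem 3.1 in both regimes.

**Theorem 5.1.** Let $L=\min\{n,\lceil\log_2T\rceil\}$. There is an algorithm, running in time polynomial in $n$ and $T$, whose regret on every instance is
$$O\left(\min\left\{nL\sqrt{T\log T},\ T^{2/3}\log^3(nT)\right\}\right).$$
Consequently, for $n\ge3$ the minimax regret is $\tilde\Theta(\min\{n\sqrt T,T^{2/3}\})$.

The second bound comes from running the algorithm of Theorem 4.1 and committing to its output.

For the first bound, we sample each box about $\sqrt T$ times. On a suitable polytope of policies, the expected reward is then linear up to an error $\tilde O(n/\sqrt T)$. We shrink this polytope in phases. Each phase plays one policy from the polytope, chosen to reach every relevant box and to spread its thresholds widely. The correlation of the reward with threshold $i$ estimates the continuation value after box $i$. Our choice of policy makes these $n$ estimates accurate enough to compare all surviving policies within $\tilde O(n/\sqrt N)$ after $N$ rounds. Appendix B gives the proof.

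## A Basic math

We use the following standard facts [8, 11].

- **DKW.** The empirical CDF $\hat F$ of $m$ samples from $F$ satisfies $\Pr[\|\hat F-F\|_\infty>\kappa]\le2e^{-2m\kappa^2}$.
- **Hoeffding.** An average of $N$ independent variables in $[-1,1]$ deviates from its mean by more than $\eta$ with probability at most $2e^{-N\eta^2/2}$.
- **Bernstein.** A sum of independent variables in $[0,1]$ with total mean at most $m$ deviates from its mean by more than $z$ with probability at most $2\exp(-z^2/(2m+2z/3))$.
- **Divergences.** We have $2d_{\rm TV}^2\le\mathrm{KL}\le\chi^2$. The KL divergence between the laws of an adaptive interaction under two instances is the expected sum, under the first, of the divergences of the individual queries.

## B Proof of Theorem 5.1

For the second bound, run the algorithm of Theorem 4.1 with $\varepsilon=T^{-1/3}\ln^3(nT)$ and $\delta=1/T$, and then play its output. The regret is $O(T^{2/3}\log^3(nT))$. If $\varepsilon>1/2$, this bound is trivial.

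When $n>T^{1/5}$, the second bound is $O(n\sqrt T)$ and implies the first. So assume that $n\le T^{1/5}$ and that $T$ exceeds a sufficiently large absolute constant. Put
$$m=\lceil L\sqrt{T\ln T}\rceil,\qquad\kappa=\sqrt{20\ln T/m}.$$
Then $n\kappa\le1$ and $\kappa T\ge n$.

### B.1 Initial samples

Draw $m$ samples of each box, by using threshold $0$ there and $1$ elsewhere. A hat on a quantity from Section 2 means that it is computed for the empirical distributions $\hat F_i$. Let $\theta_i=g_i(V_i)-\hat g_i(V_i)$.

We have $\sum_{j>i}g_j(V_j)=V_i\le1$. By the DKW and Bernstein inequalities, with probability at least $1-4/T$,
$$\|F_i-\hat F_i\|_\infty\le\kappa\quad\text{and}\quad\Big|\sum_{j\ge i}\theta_j\Big|\le\kappa/2\qquad\text{for all }i.$$
Condition on this event. Together with (1), it gives, for every policy and all $t,v$,
$$|\beta_i-\hat\beta_i|\le\kappa,\qquad|q_i-\hat q_i|\le n\kappa,\qquad|r_i(t,v)-\hat r_i(t,v)|\le2\kappa|t-v|.\tag{5}$$

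For the analysis, define the *corrected values* of a policy by
$$Z_n^\pi=0,\qquad Z^\pi_{i-1}=\theta_i+\mathbb E\hat Q_i(\tau_i,Z_i^\pi).$$
Since $V_{i-1}=\theta_i+\hat Q_i(V_i,V_i)$, we have
$$V_{i-1}-Z^\pi_{i-1}=\mathbb E\hat r_i(\tau_i,V_i)+\hat\beta_i(V_i-Z_i^\pi).\tag{6}$$
Call $\pi$ *admissible* if, for all $i$, we have $|\tau_i-\hat V_i|\le\kappa$ almost surely and $\hat V_i^\pi\ge\hat V_i-2\kappa$.

**Lemma B.1.**

(a) Every policy satisfies $Z_i^\pi\le V_i$ and $|Z_i^\pi-\hat V_i^\pi|\le\kappa$. Also $|V_i-\hat V_i|\le\kappa$.

(b) Every admissible policy satisfies $Z_i^\pi\in[\hat V_i-3\kappa,\hat V_i+\kappa]$ and $|V_i^\pi-Z_i^\pi|\le8n\kappa^2$.

*Proof.* By (6), $Z_i^\pi\le V_i$, with equality for the thresholds $\tau_j=V_j$. Unrolling the definitions gives
$$Z_i^\pi-\hat V_i^\pi=\sum_{j>i}\theta_j\prod_{i<k<j}\hat\beta_k.$$
The weights are nonincreasing and lie in $[0,1]$. Every sum of consecutive $\theta_j$ has absolute value at most $\kappa$. Summation by parts therefore bounds the right side by $\kappa$ in absolute value. Maximizing $Z_i^\pi$ and $\hat V_i^\pi$ over $\pi$ gives $|V_i-\hat V_i|\le\kappa$.

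The interval in (b) follows from (a). For admissible $\pi$ we also get $|\tau_i-V_i|\le2\kappa$ and $0\le V_i-Z_i^\pi\le4\kappa$. Subtracting (2) from (6),
$$V_{i-1}^\pi-Z_{i-1}^\pi=\mathbb E(\hat r_i-r_i)(\tau_i,V_i)+(\hat\beta_i-\beta_i)(V_i-Z_i^\pi)+\beta_i(V_i^\pi-Z_i^\pi).$$
By (5), each of the first two terms has absolute value at most $4\kappa^2$. Backward induction finishes the proof. ∎

### B.2 A polytope of policies

Let $\Gamma_i$ consist of $\hat V_i-\kappa$, $\hat V_i$, and all samples of box $i$ within $\kappa$ of $\hat V_i$. We represent a policy with $\tau_i\in\Gamma_i$ by the numbers $x_{it}=\hat q_i\Pr[\tau_i=t]$.

Write $\hat q_i(x)=\sum_tx_{it}$. Let $\mathcal P_1$ be the set of $x\ge0$ satisfying
$$\hat q_1(x)=1,\qquad\hat q_{i+1}(x)=\sum_tx_{it}\hat F_i(t)\quad(i<n),$$
$$\sum_{j\ge i}\sum_tx_{jt}\,\hat r_j(t,\hat V_j)\le2\kappa\,\hat q_i(x)\quad(i\le n).$$
A point $x$ defines the policy with $\Pr[\tau_i=t]=x_{it}/\hat q_i(x)$. If $\hat q_i(x)=0$, this policy uses $\tau_i=\hat V_i$.

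By (2) for the empirical instance, the left side of the last constraint equals $\hat q_i(x)(\hat V_{i-1}-\hat V^x_{i-1})$. If $\hat q_i(x)=0$, our convention gives $\hat V^x_{i-1}=\hat V_{i-1}$. So every $x\in\mathcal P_1$ is admissible. Moreover, (6) gives
$$Z_0^x=V_0-\sum_{i,t}x_{it}\,\hat r_i(t,V_i).$$

Let $t_i^*$ be the largest element of $\Gamma_i$ that is at most $V_i$. No sample lies in $(t_i^*,V_i]$, so $\hat r_i(t_i^*,V_i)=0$. The policy $t^*$ thus has corrected values $V_i$, and it is admissible by Lemma B.1(a). Its vector $x^*$ lies in $\mathcal P_1$ and has $Z_0^{x^*}=V_0$.

### B.3 The exploration policy

We measure how widely $x$ spreads the threshold of box $i$ by
$$d_i(x)=\min_{c\in[0,1]}\sum_tx_{it}\,|\hat F_i(t)-c|\in[0,1].$$
As a minimum of linear functions, $d_i$ is concave.

**Lemma B.2.** Given a nonempty polytope $\mathcal P\subseteq\mathcal P_1$ by its inequalities, one can find in polynomial time a point $x^\circ\in\mathcal P$ with the following property. For every $x\in\mathcal P$, the numbers $e_i=\hat q_i(x)\,|\hat\beta_i(x)-\hat\beta_i(x^\circ)|$ satisfy
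$$\sum_i\frac{e_i}{d_i(x^\circ)+\kappa}\le33Ln,\qquad\sum_i\frac{e_i}{\hat q_i(x^\circ)+\kappa}\le9L^2.$$

*Proof.* Let $\bar q_i=\max_{x\in\mathcal P}\hat q_i(x)$. The boxes with $\bar q_i\le1/T$ contribute at most $n/(T\kappa)\le1$ to either sum. Call the other boxes *relevant*.

Group the relevant boxes by the interval $(2^{-s},2^{1-s}]$ that contains $\bar q_i$. There are at most $L$ nonempty groups. For each, choose a point of $\mathcal P$ that maximizes the probability of reaching the group's last box. Since $\hat q_i(x)$ is nonincreasing in $i$, the average $\bar x$ of these points has $\hat q_i(\bar x)\ge\bar q_i/(2L)$ at every relevant box.

Let $x^\circ$ maximize the concave function $\sum_i\ln(d_i(x)+\kappa)$ over $\frac12\bar x+\frac12\mathcal P$, up to additive error $\kappa^2/4$. These steps require only linear and convex programming. For relevant $i$ and all $x\in\mathcal P$,
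$$\hat q_i(x)\le4L\,\hat q_i(x^\circ).\tag{7}$$

*First sum.* The point $x'=\frac12\bar x+\frac14x+\frac14x^\circ$ is feasible for this maximization. Put
$$\rho_i=\frac{d_i(x')+\kappa}{d_i(x^\circ)+\kappa},$$
so that $|\rho_i-1|\le1/\kappa$. Move from $x^\circ$ toward $x'$ by the fraction $\lambda=\kappa^2/2$. We use the concavity of $d_i$ and the bound $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$ to get
$$\frac{\kappa^2}4\ge\sum_i\ln\big(1+\lambda(\rho_i-1)\big)\ge\lambda\sum_i(\rho_i-1)-\frac{\lambda^2n}{\kappa^2}.$$
Hence $\sum_i\rho_i\le2n$. For relevant $i$, Jensen's inequality and (7) give
$$d_i(x')\ge\frac14\min_c\Big(\hat q_i(x)|\hat\beta_i(x)-c|+\hat q_i(x^\circ)|\hat\beta_i(x^\circ)-c|\Big)\ge\frac{e_i}{16L}.$$
So the first sum is at most $32Ln+1$.

*Second sum.* We have $|\beta-\beta'|\le(1-\beta)+(1-\beta')$ for $\beta,\beta'\in[0,1]$. By (7), each relevant box therefore satisfies
$$\frac{e_i}{\hat q_i(x^\circ)+\kappa}\le4L\sum_{y\in\{x,x^\circ\}}\frac{\hat q_i(y)(1-\hat\beta_i(y))}{\hat q_i(y)+\kappa}.$$
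For any policy,
$$\sum_i\frac{\hat q_i(1-\hat\beta_i)}{\hat q_i+\kappa}=\sum_i\frac{\hat q_i-\hat q_{i+1}}{\hat q_i+\kappa}\le\min\{n,\ln(1+1/\kappa)\}\le L.$$
So the second sum is at most $8L^2+1$. ∎

### B.4 Comparing all surviving policies

**Lemma B.3.** Play the policy $x^\circ$ of Lemma B.2 for $N$ rounds, and put $\eta=\sqrt{6\ln T/N}$. One can compute a linear function $\Lambda$ such that, with probability at least $1-2n/T^3$,
$$|\Lambda(x)-(Z_0^x-Z_0^{x^\circ})|\le33Ln\eta+800L^2n\kappa^2\quad\text{for all }x\in\mathcal P.$$

*Proof.* In this proof, expectations and the symbols $q_i,\hat q_i,\hat\beta_i,d_i,Z_i$ refer to the policy $\pi$ of $x^\circ$, unless another policy is shown.

*The statistic.* Let $t_i^0\in\Gamma_i$ be a median of $\tau_i$. Put $\phi_i(t)=\operatorname{sign}(t-t_i^0)$ for $t\ne t_i^0$, and choose $\phi_i(t_i^0)\in[-1,1]$ so that $\mathbb E\phi_i(\tau_i)=0$. The function
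$$\psi_i(v)=\mathbb E[\phi_i(\tau_i)\hat Q_i(\tau_i,v)]$$
is known to the learner. It is affine, with slope
$$s_i=\mathbb E[\phi_i(\tau_i)\hat F_i(\tau_i)]=\mathbb E|\hat F_i(\tau_i)-\hat F_i(t_i^0)|\le1.$$
A median minimizes mean absolute deviation, so $d_i=\hat q_is_i$.

The thresholds are independent and $\phi_i(\tau_i)$ has mean zero. Therefore
$$\mu_i:=\mathbb E[R\,\phi_i(\tau_i)]=q_i\,\mathbb E[\phi_i(\tau_i)Q_i(\tau_i,V_i^\pi)].$$

*Its bias.* We pass from $\mu_i$ to $\hat q_i\psi_i(Z_i)$ in three steps. By Lemma B.1(b), all of $\Gamma_i$ lies within $4\kappa$ of $Z_i$.

1. Replacing $V_i^\pi$ by $Z_i$ costs at most $(s_i+\kappa)\cdot8n\kappa^2$.
2. Replacing $Q_i$ by $\hat Q_i$ costs at most $8\kappa^2$. Indeed, $\mathbb E[\phi_i(\tau_i)Q_i(\tau_i,Z_i)]=-\mathbb E[\phi_i(\tau_i)r_i(\tau_i,Z_i)]$, the same holds with hats, and (5) applies.
3. Replacing $q_i$ by $\hat q_i$ costs at most $n\kappa|\psi_i(Z_i)|\le4n\kappa^2s_i$. Here we use $|\hat Q_i(t,Z_i)-\hat Q_i(t_i^0,Z_i)|\le4\kappa|\hat F_i(t)-\hat F_i(t_i^0)|$. This holds because the two thresholds disagree only on values within $4\kappa$ of $Z_i$.

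Since $n\kappa\le1$, we obtain
$$|\mu_i-\hat q_i\psi_i(Z_i)|\le16\kappa^2+12n\kappa^2s_i.$$

*The estimate.* By Hoeffding's inequality, all the empirical means $\hat\mu_i$ of $R\,\phi_i(\tau_i)$ are within $\eta$ of $\mu_i$ with the stated probability. Let $v_i$ minimize $|\hat\mu_i-\hat q_i\psi_i(v)|$ over $[\hat V_i-3\kappa,\hat V_i+\kappa]$.

This interval contains $Z_i$, so $|v_i-Z_i|\le4\kappa$. If $d_i>0$, then $v_i$ is the projection onto the interval of the solution of $\hat q_i\psi_i(v)=\hat\mu_i$. Hence, in all cases, $d_i|v_i-Z_i|\le|\hat\mu_i-\hat q_i\psi_i(Z_i)|$. Combining these bounds,
$$(d_i+\kappa)|v_i-Z_i|\le\eta+20\kappa^2+12n\kappa^2s_i.$$
Since $s_i/(d_i+\kappa)\le1/(\hat q_i+\kappa)$, we conclude that
$$|v_i-Z_i|\le\frac{\eta+20\kappa^2}{d_i+\kappa}+\frac{12n\kappa^2}{\hat q_i+\kappa}.\tag{8}$$

*Comparing policies.* Subtract the recursions for $Z^x$ and $Z$ and unroll them. The terms $\theta_i$ cancel, leaving
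$$Z_0^x-Z_0=\sum_{i,t}x_{it}\Big(\hat Q_i(t,Z_i)-\mathbb E\hat Q_i(\tau_i,Z_i)\Big).$$
Define $\Lambda(x)$ by replacing each $Z_i$ with $v_i$ on the right. Its error is
$$\sum_i\hat q_i(x)\big(\hat\beta_i(x)-\hat\beta_i\big)(v_i-Z_i).$$
By (8) and Lemma B.2, the absolute value of this error is at most
$$33Ln(\eta+20\kappa^2)+108L^2n\kappa^2\le33Ln\eta+800L^2n\kappa^2.\qquad∎$$

### B.5 The regret bound

After the initial samples, run phases $\ell=1,2,\dots$ until time $T$. Phase $\ell$ applies Lemmas B.2 and B.3 to $\mathcal P_\ell$ with $N=2^\ell$. Let $\Lambda_\ell$ be the resulting function, and let
$$\varepsilon_\ell=33Ln\sqrt{6\ln T/2^\ell}+800L^2n\kappa^2$$
be its error bound. Set
$$\mathcal P_{\ell+1}=\Big\{x\in\mathcal P_\ell:\ \Lambda_\ell(x)\ge\max_{\mathcal P_\ell}\Lambda_\ell-2\varepsilon_\ell\Big\}.$$
Each phase adds one linear constraint, so the running time is polynomial.

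All the estimates hold together with probability $1-O(1/T)$, so failures contribute $O(1)$ to the regret. When they hold, $x^*$ is never eliminated, because it maximizes $Z_0^x$. Every $x\in\mathcal P_{\ell+1}$ therefore has $Z_0^x\ge V_0-4\varepsilon_\ell$. By Lemma B.1(b), playing such a policy costs at most $4\varepsilon_\ell+8n\kappa^2$ per round.

Summing over the phases, the regret is at most
$$nm+O(1)+\sum_{\ell=2}^{\lceil\log_2T\rceil}2^\ell\left(4\varepsilon_{\ell-1}+8n\kappa^2\right)=O\left(nm+nL\sqrt{T\log T}+nL^2\kappa^2T\right).$$
By the choice of $m$ and $\kappa$, this is $O(nL\sqrt{T\log T})$. Running whichever of the two algorithms has the smaller bound proves the theorem. ∎
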